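# A-HIVE: Exact Bias and Minimax Estimation for Multivariate Response Log-Linear Models with Arbitrary Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressions with many responses are often confounded by variables that were never measured. Existing theory for correcting them assumes that these variables are few and act linearly. In that setting, the G-HIVE method of Lee and Ning uses inverse variance weights to make the bias removable to first order. We ask what these weights achieve exactly. Under the log link, the whole bias equals the covariance between the weighted residual and one score function shared by all responses. This leads to estimators that need no assumption on the number of hidden variables or on the form of their bounded effects. With $n$ subjects, $M$ responses and independent centered coefficients, the minimax mean squared error is of order $1/n+1/\sqrt M$, provided that the covariates retain some variance given the hidden variables. For smooth covariates, we find the exact constant in the population limit and give an adaptive spectral estimator. We also show that no link other than the logarithm or the identity permits uniformly consistent estimation.

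## 1 Introduction

A sequencing experiment records thousands of counts per subject. These counts respond to batch, cell composition and many other unrecorded conditions. The usual remedy is to fit a few latent factors. There is rarely a reason to believe that a few suffice, and weak or nonlinear hidden effects leave no gap in the spectrum from which their number could be read.

We consider nonnegative responses $Y_1,\dots,Y_M$, covariates $X\in\mathbb R^p$, and the model

$$\mathbb E(Y_m\mid X,Z,\Theta)=\exp\{\Theta_mX+h_m(Z)\},\qquad 1\le m\le M.\tag{1}$$

The hidden variable $Z$ takes values in an arbitrary space, and the functions $h_m$ are unknown. The target is the matrix $\Theta\in\mathbb R^{M\times p}$ with rows $\Theta_m$.

Lee and Ning (2025) study generalized linear models (GLMs) with $h_m(Z)=B_mZ$, $Z\in\mathbb R^K$ and $X=AZ+W$. They divide the score of each response by its fitted variance, which defines an estimand $F^*$. A Taylor expansion puts the leading part of $F^*-\Theta$ in the column space of $B$. Their estimator, G-HIVE, removes this part by projecting out $K$ eigenvectors of the covariance of the weighted residuals. A remainder of order $1/p$ is left.

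We ask how the bias relates to that covariance matrix when no expansion is made, and how much of the factor structure is then needed. For model (1), none of it is needed.

- The entire bias lies in an ellipsoid determined by the residual covariance (Theorem 1). A direction that is hard to detect therefore carries little bias.
- If the distribution of the data is known, the best attainable mean squared error is asymptotic to an explicit constant times $M^{-1/2}$ (Theorem 2).
- From $n$ subjects, the minimax error is of order $1/n+M^{-1/2}$, for discrete as well as continuous covariates (Theorems 4 and 5).
- For smooth covariates, a good number of eigenvectors to use is the largest $j$ whose eigenvalue is at least $j$. This rule adapts to the complexity of the hidden effects (Theorems 3 and 5).
- For the logistic link, and for every link that is not essentially the logarithm or the identity, the minimax error stays bounded away from zero (Theorem 6).

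We call the method A-HIVE, where A stands for arbitrary.

### 1.1 Related Literature

Surrogate variable analysis began with Leek and Storey (2007). Its linear theory includes Wang et al. (2017), McKennan and Nicolae (2019) and Bing et al. (2022). For GLMs, the strongest results we know besides G-HIVE are those of Du et al. (2025) and Ouyang et al. (2026). Both allow general dependence between $X$ and $Z$ and provide confidence intervals, which we do not. Both require a specified response family, sparse coefficients, and a known number of pervasive factors that enter linearly. We drop these requirements and assume instead that the coefficients are independent and centered. We know of no earlier consistency result for (1) with unrestricted $h_m$.

Freeman and Weidner (2023) approximate nonlinear heterogeneity by a growing number of factors. They estimate a common slope in a linear panel under a decay condition on singular values. Chen and Li (2022) observe that the scree plot of Poisson data overstates the number of factors.

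The closest precedent for Theorem 1 is the sensitivity bound of Zheng et al. (2022) for linear models with factor-structured outcomes. Chernozhukov et al. (2022) express omitted variable bias through a Riesz representer, and our integration by parts is the one behind average derivative estimation (Stoker, 1986). Viewing adjustment as a regression across responses, with a ridge penalty, is due to Gagnon-Bartsch et al. (2013).

For the log link, the G-HIVE equation is the gamma pseudo-likelihood equation of Gourieroux et al. (1984). Mullahy (1997) used its residual to handle multiplicative unobservables. The instrument in Section 3.2 comes from Robins et al. (1992), where the confounders are observed. Theorem 6 rests on the non-collapsibility found by Gail et al. (1984).

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. Eigenvalues $\lambda_j(\cdot)$ are decreasing and are zero beyond the dimension. Put $\tilde X=(1,X^T)^T$ and $\Sigma_X={\rm Var}(X)$. Throughout, $M\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and the constants in the assumptions.

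## 2 Informal Analysis of Parameter Identifiability

### 2.1 Model Setup and Background

The matrix $\Theta$ is drawn once. Given $\Theta$, the triples $(X^{(i)},Z^{(i)},Y^{(i)})$, $i\le n$, are i.i.d., and only the $(X^{(i)},Y^{(i)})$ are observed. The responses are independent given $(X,Z,\Theta)$. The conditional law of $Y_m$ depends on $\Theta$ only through $\Theta_m$ and is otherwise unspecified.

For the log link, the reweighted equation of Lee and Ning, with an intercept added, is

$$\mathbb E(\bar\epsilon_m\tilde X\mid\Theta)=0,\qquad \bar\epsilon_m=Y_me^{-a_m^*-F_m^*X}-1.\tag{2}$$

They identify $\Theta$ by requiring it to be orthogonal to the hidden effects. In (1) the hidden effects may span $\mathbb R^M$, so exact orthogonality could force $\Theta=0$. We use an averaged version: the rows of $\Theta$ are independent with mean zero. For bounded rows and any fixed projection $P$, this gives $\mathbb E\|P\Theta\|_F^2\le C\,{\rm rank}(P)$.

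### 2.2 The Proposed Approach

Let $D=F^*-\Theta$. By (1),

$$r_m:=\mathbb E(\bar\epsilon_m\mid X,Z,\Theta)=e^{h_m(Z)-a_m^*-D_mX}-1.\tag{3}$$

Equation (2) says that $\mathbb E(r_m\tilde X)=0$, and $\Theta$ has disappeared from it. Hence neither $D$ nor $\Sigma=\mathbb E(rr^T)$ depends on $\Theta$. This cancellation comes from the inverse variance weight and fails for the Poisson score. The off-diagonal entries of $\Sigma$ are the observable covariances of the weighted residuals.

Suppose that $X$ has a smooth density $f(x\mid z)$ given $Z$, and define

$$S_0=\nabla_x\log f(X\mid Z),\qquad S=S_0+\Sigma_X^{-1}(X-\mathbb EX).$$

The gradient of $1+r_m$ in $x$ is $-(1+r_m)D_m^T$. Integration by parts then gives $D=\mathbb E(rS^T)$.

Projecting out $k$ eigenvectors of $\Sigma$ therefore leaves a total squared bias of at most a constant times $\lambda_{k+1}(\Sigma)$. It also removes a part of $\Theta$ whose squared norm is of order $k$. The two losses balance when $\lambda_k(\Sigma)\approx k$. Since ${\rm tr}\,\Sigma\le CM$, this happens at some $k\le C\sqrt M$, whatever the hidden variables are.

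## 3 Parameter Estimation: A-HIVE

Both estimators below start from one convex fit per response:

$$(\hat a_m,\hat F_m)\in\arg\min_{|(a,F)|\le R}\ \frac1n\sum_{i=1}^n\Big\{Y_m^{(i)}e^{-a-FX^{(i)}}+a+FX^{(i)}\Big\}.\tag{4}$$

The radius $R$ is any constant as in Lemma 1. Put $\hat\epsilon_m^{(i)}=Y_m^{(i)}e^{-\hat a_m-\hat F_mX^{(i)}}-1$ and $\hat e_m=n^{-1/2}(\hat\epsilon_m^{(i)})_{i\le n}\in\mathbb R^n$.

### 3.1 Spectral Estimation

The identity $D=\mathbb E(rS^T)$ makes the bias of each response approximately the same linear function of its residual vector. We learn this function by regression across responses.

> **Algorithm 1: A-HIVE**
>
> 1. Compute $\hat F_m$ and $\hat e_m$ for all $m$.
> 2. Assign each response to $\mathcal A$ or $\mathcal B$ by an independent fair coin.
> 3. Let $\hat\lambda_j$ be the eigenvalues of $\sum_{m\in\mathcal A}\hat e_m\hat e_m^T$, and set $\hat K=\#\{j:\hat\lambda_j\ge j\}$. Let $\hat V\in\mathbb R^{n\times\hat K}$ contain the leading orthonormal eigenvectors.
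> 4. Let $L$ have rows $L_m^T=\hat e_m^T\hat V$ for $m\in\mathcal B$. With $\tau=\hat K+M/n+\log M$, set
> $$\hat\Theta_{\mathcal B}=(I+LL^T/\tau)^{-1}\hat F_{\mathcal B}.$$
> 5. Exchange $\mathcal A$ and $\mathcal B$ to obtain $\hat\Theta_{\mathcal A}$.

The number $\hat K$ is the h-index (Hirsch, 2005) of the spectrum. It replaces the eigenvalue ratio used in G-HIVE and is not meant to estimate the dimension of $Z$.

### 3.2 Estimation with General Covariates

For discrete covariates there is no score, and the bias need not be linear in the residual. It is still determined by one shared object, $W=X-\mathbb E(X\mid Z)$. Indeed, $D_m$ is a root of

$$\Psi_m(t)=\mathbb E\{(1+r_m)e^{tX}W\},\qquad t\in\mathbb C^{1\times p}.$$

Lemma 3 constructs a bounded set $\mathcal T\subset\mathbb C^{1\times p}$ and a smooth, compactly supported function $\varphi$ such that

$$\Phi(\Psi)=\int_{\mathcal T}{\rm Re}(t)\,\varphi\{\Psi(t),\Psi'(t)\}\,dt\tag{5}$$

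satisfies $\Phi(\Psi_m)=D_m$ for every $m$. Here $\Psi'$ is the Jacobian matrix.

We treat the $n$ unobserved values of $W$ as parameters. For $w=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^p$, put

$$\hat\Psi_m^w(t)=\frac1n\sum_{i=1}^n(1+\hat\epsilon_m^{(i)})e^{tX^{(i)}}w_i,\qquad f_m(w)=\Phi(\hat\Psi_m^w).$$

With $C_0$ as in Assumption 2 below, define

$$\check w\in\arg\min_{\max_i|w_i|\le2C_0}\sum_{m=1}^M|\hat F_m-f_m(w)|^2,\qquad \check\Theta_m=\hat F_m-f_m(\check w).\tag{6}$$

This problem is not convex, and we make no computational claim for it.

## 4 Statistical Guarantees

**Assumption 1** (Identifiability). The rows $\Theta_m$ are independent with mean zero, and $\Theta$ is independent of the $(X^{(i)},Z^{(i)})$.

**Assumption 2** (Boundedness). $|X|$, $|\Theta_m|$ and $|h_m(Z)|$ are at most $C_0$, and $\mathbb E(Y_m^8\mid X,Z,\Theta)\le C_1$.

**Assumption 3** (Overlap). $\mathbb E\,{\rm Var}(X\mid Z)\succeq c_0I_p$ for some $c_0>0$.

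**Assumption 4** (Smoothness). The conditional density $f(\cdot\mid z)$ exists and is weakly differentiable on $\mathbb R^p$, and $\mathbb E|S_0|^2<\infty$.

Assumption 1 holds for effects of any fixed sizes, sparse or dense, with independent random signs. It resembles the InSIDE condition in Mendelian randomization (Bowden et al., 2015). All risks below average over $\Theta$. In the factor model of Lee and Ning, Assumption 3 holds with $c_0=1$, and Assumption 4 says that the noise $W$ has finite Fisher information.

Our first result gives the bias without a remainder.

**Theorem 1.** *Suppose that Assumption 4 holds, that $\Sigma_X$ is finite and nonsingular, and that (2) has a solution with $\mathbb Er_m^2<\infty$ for each $m$. Then*

$$F^*-\Theta=\mathbb E(rS^T).$$

*Consequently, for every matrix $H$ with $M$ columns,*

$$\|H(F^*-\Theta)\|_F^2\le\mathbb E|S|^2\,\|H\Sigma H^T\|_{\rm op}.\tag{7}$$

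*Moreover, $\mathbb E|S|^2=\mathbb E|S_0|^2-{\rm tr}\,\Sigma_X^{-1}$.*

The second and third hypotheses follow from Assumptions 2 and 3 by Lemma 1. The quantity $\mathbb E|S|^2$ measures the strength of confounding. For jointly Gaussian $(X,Z)$ with $X$ scalar and standardized, it equals $\varrho^2/(1-\varrho^2)$, where $\varrho$ is the multiple correlation of $X$ with $Z$.

Next we determine the error that remains with infinitely many subjects. Let $\mathcal P_M(\sigma,\kappa,\iota)$ consist of the models that satisfy Assumption 1, the hypotheses of Theorem 1, and

$$\mathbb E|\Theta_m|^2\le\sigma^2,\qquad\mathbb Er_m^2\le\kappa,\qquad\mathbb E|S|^2\le\iota.$$

Define

$$\mathcal R_M=\inf_T\sup_{\mathcal P_M(\sigma,\kappa,\iota)}\frac1M\mathbb E\|T-\Theta\|_F^2,$$

where $T$ may be any function of the law of $(X,Y)$ given $\Theta$.

**Theorem 2.** *For all $M$ and all positive $\sigma,\kappa,\iota$,*

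$$\mathcal R_M\le\frac{\sigma}{2}\sqrt{\frac{\kappa\iota}{M}}.$$

*As $M\to\infty$, the ratio of the two sides tends to one.*

The upper bound is achieved by shrinking $F^*$, using only the pairwise covariances of the weighted residuals. Thus the two quantities that G-HIVE computes suffice for the optimal constant. The lower bound comes from a Poisson model with about $\sqrt M$ gamma frailties.

To describe adaptation, define the effective number of hidden variables as

$$K_{\rm eff}=\min\Big\{k\ge1:\ \sum_{j>k}\lambda_j(\Sigma)\le k^2\Big\}.$$

**Theorem 3.** *Under Assumptions 1–4 and $\mathbb E|S_0|^4\le C_2$, Algorithm 1 satisfies, for all $n$ and $M$,*

$$\frac1M\mathbb E\|\hat\Theta-\Theta\|_F^2\le C\Big(\frac1n+\frac{K_{\rm eff}+\log M}{M}\Big).$$

*In every such model, $K_{\rm eff}\le C\sqrt M$.*

**Remark 1.** Let $h_m=B_mZ$ with bounded $B_m$ and $Z\in\mathbb R^K$, and fix the law of $(X,Z)$. Appendix A shows that $K_{\rm eff}=O\{(\log M)^K\}$. The root mean squared error is then

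$$O\big\{n^{-1/2}+M^{-1/2}(\log M)^{K/2}\big\}.$$

This tends to zero for fixed $p$ and needs no pervasiveness, whereas the bound for G-HIVE contains the term $1/p$.

The worst-case rate does not need smoothness.

**Theorem 4.** *Under Assumptions 1–3, the estimator (6) satisfies, for all $n$ and $M$,*

$$\frac1M\mathbb E\|\check\Theta-\Theta\|_F^2\le C\Big(\frac1n+\frac1{\sqrt M}\Big).$$

The following theorem supplies the matching lower bounds.

**Theorem 5.** *There are $C_0,C_1,C_2,c_0$, depending only on $p$, with the following property. For an integer $1\le k\le\sqrt M$, let $\mathcal M(k)$ contain the models that satisfy the hypotheses of Theorem 3 and have $K_{\rm eff}\le k$. Then*

$$\inf_{\tilde\Theta}\sup_{\mathcal M(k)}\frac1M\mathbb E\|\tilde\Theta-\Theta\|_F^2\ge c\Big(\frac1n+\frac kM\Big).$$

*This holds even for Poisson responses with linear hidden effects.*

Algorithm 1 is therefore rate optimal simultaneously for all $\log M\le k\le\sqrt M$. Taking $k=\lfloor\sqrt M\rfloor$ shows that Theorem 4 is sharp. In particular, the parametric rate is attainable under arbitrary hidden variables exactly when $M$ is at least of order $n^2$.

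**Remark 2.** Model (1) specifies only a mean, so it covers counts with unknown overdispersion. It also covers several canonical GLMs through the device of Robbins (1956). Let $Y$ have density $\nu(y)e^{y\theta-b(\theta)}$ on $\mathbb R$ or $\mathbb Z$, where $\nu(y-1)>0$ implies $\nu(y)>0$. A change of variables shows that $\nu(Y-1)/\nu(Y)$ has mean $e^\theta$. This transformed response has bounded moments on compact parameter sets for the Gaussian, Poisson and negative binomial families, and for gamma families with shape at least one.

The last theorem shows that the restriction on the link cannot be removed.

**Theorem 6.** *Replace the exponential in (1) by $\mu\in C^2(\mathbb R)$ with $\mu'>0$, allowing real responses. Suppose that $\mu''/\mu'$ is not constant. Then, for suitable constants in Assumptions 1–3, there is $c>0$ depending on $\mu$ such that*

$$\inf_{\tilde\Theta}\sup\frac1M\mathbb E\|\tilde\Theta-\Theta\|_F^2\ge c\qquad\text{for all }n\text{ and }M.$$

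*If $\mu$ takes values in $(0,1)$, the bound holds for Bernoulli responses.*

The ratio $\mu''/\mu'$ is constant only when $\mu$ is affine or has the form $\alpha+\beta e^{\gamma t}$. Logistic and probit regression therefore need a structural restriction on the hidden variables, such as the one Lee and Ning impose.

## 5 Discussion

Under the log link, inverse variance weighting separates the coefficients from the hidden effects exactly. Overlap and many responses can then replace a factor model, at a worst-case cost of $M^{-1/2}$ in mean squared error.

The results have limits. The guarantees average over responses and over random coefficients, so they give no confidence interval for a prescribed entry. Theorems 1 and 2 hold in every dimension, but the sample results treat $p$ as fixed. The paper is theoretical and reports no numerical experiments. We do not know whether the rate of Theorem 4 can be attained in polynomial time for general covariates.

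# Appendix

## A Remark on the Effective Number of Hidden Variables

We prove the bound in Remark 1. Constants in this section may depend on $K$ and on the law of $(X,Z)$.

The equation $\mathbb E\{(e^{bZ-a-dX}-1)\tilde X\}=0$ is analytic in $(b,a,d)$. Its Jacobian in $(a,d)$ is nonsingular at real points. Its solution, which exists by Lemma 1, therefore extends holomorphically to a polydisc around each real $b$. After shrinking the polydisc, the residual

$$r(b)=e^{bZ-a(b)-d(b)X}-1$$

is bounded there, uniformly in $(X,Z)$.

Cover the ball containing the $B_m$ by finitely many of these polydiscs with halved radii. On each, Cauchy's estimates show that the Taylor polynomial of degree $q$ in each coordinate approximates $r(b)$ within $C2^{-q}$. Hence the vector $r=(r(B_m))_m$ lies within $C\sqrt M2^{-q}$ of a fixed subspace of dimension at most $Cq^K$. It follows that

$$\sum_{j>Cq^K}\lambda_j(\Sigma)\le CM4^{-q}.$$

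Taking $q$ of order $\log M$ proves the claim.

## B Collection of Proofs

Let $\mathcal D=(X^{(i)},Z^{(i)})_{i\le n}$ and $\bar e_m=n^{-1/2}(\bar\epsilon_m^{(i)})_{i\le n}$. Given $\mathcal D$, the triples $(\Theta_m,\hat F_m,\hat e_m)$ are independent across $m$, and $\mathbb E(\Theta_m\mid\mathcal D)=0$.

**Lemma 1.** *Under Assumptions 2 and 3, equation (2) has a unique solution, and $c\le1+r_m\le C$. There is a constant $R$ such that $|(a_m^*,F_m^*)|$ and $|D_m|$ are at most $R-1$.*

*Proof.* Let $\ell(u)=e^{-u}-1+u$, so that $\ell(u)\ge|u|-1$. By (3), equation (2) is the first-order condition for minimizing $\mathbb E\,\ell\{a+dX-h_m(Z)\}$ at $(a,d)=(a_m^*,D_m)$.

The assumptions give $\mathbb E\tilde X\tilde X^T\succeq cI$. Since $X$ is bounded, $\mathbb E|a+dX|\ge c|(a,d)|$. The objective is thus strictly convex, is at least $c|(a,d)|-C$, and is at most $C$ at the origin. Its minimizer exists, is unique, and is bounded by a constant. ∎

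The next lemma shows that the mean of the fitted residual depends on $\Theta$ only at order $1/n$.

**Lemma 2.** *Under Assumptions 1–3,*

$$\mathbb E|\hat F_m-F_m^*|^2+\mathbb E|\hat e_m-\bar e_m|^2\le C/n.$$

*There is also a $\mathcal D$-measurable vector $\rho_m$ such that $\omega_m=|\mathbb E(\hat e_m\mid\mathcal D,\Theta)-\rho_m|$ satisfies $\mathbb E\omega_m^2\le C/n^2$.*

*Proof.* Drop $m$ and write subjects as subscripts. Let $V_i=1+\bar\epsilon_i\ge0$, and let $\Delta$ be the error of (4), written as a column. Put

$$g=\frac1n\sum_i\bar\epsilon_i\tilde X_i,\qquad\hat G=\frac1n\sum_iV_i\tilde X_i\tilde X_i^T,\qquad G=\mathbb E\{(1+r)\tilde X\tilde X^T\}.$$

The matrix $G\succeq cI$ does not depend on $\Theta$. With $\zeta=|g|+\|\hat G-G\|_{\rm op}$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\zeta^8\le Cn^{-4}$. We claim that

$$|\Delta|\le C\zeta,\qquad|\Delta-G^{-1}g|\le C\zeta^2.\tag{8}$$

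The objective in (4) has gradient $-g$ at $(a^*,F^*)$ and Hessian at least $c\hat G$ on the feasible ball. If $\zeta$ is below a small constant, strong convexity gives $|\Delta|\le C\zeta<1$. The minimizer is then interior, and its first-order condition reads $g=\hat G\Delta+O(|\Delta|^2)$. This proves (8) for small $\zeta$. For all other $\zeta$, (8) follows from $|\Delta|\le2R$.

Since $\hat\epsilon_i=V_ie^{-\tilde X_i^T\Delta}-1$, we obtain

$$|\hat\epsilon_i-\bar\epsilon_i|\le CV_i\zeta,\qquad\hat\epsilon_i=\bar\epsilon_i-V_i\tilde X_i^TG^{-1}g+O(V_i\zeta^2).$$

By Cauchy–Schwarz, $\mathbb E(V_i\zeta)^2\le C/n$ and $\mathbb E(V_i\zeta^2)^2\le C/n^2$. The first assertion follows.

Given $(\mathcal D,\Theta)$, the mean of $V_i\bar\epsilon_j$ is $(1+r_i)r_j$, plus a bounded variance term when $j=i$. That term enters with the factor $1/n$. The second assertion therefore holds with

$$\sqrt n\,\rho_i=r_i-(1+r_i)\tilde X_i^TG^{-1}\frac1n\sum_jr_j\tilde X_j.\qquad∎$$

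### B.1 Proof of Theorem 1

Take $g(x,z)$ to be $1$, a coordinate of $x$, or $1+r_m$. In each case $g$, $\nabla_xg$ and $gS_0$ are integrable. For almost every $z$, the function $g(\cdot,z)f(\cdot\mid z)$ thus belongs to $W^{1,1}(\mathbb R^p)$, and its gradient integrates to zero. Hence $\mathbb E(gS_0)=-\mathbb E\nabla_xg$. The three choices give

$$\mathbb ES_0=0,\qquad\mathbb E(XS_0^T)=-I,\qquad\mathbb E\{(1+r_m)S_0^T\}=D_m\,\mathbb E(1+r_m).$$

Because $\mathbb E(r_m\tilde X)=0$, we get $D_m=\mathbb E(r_mS_0^T)=\mathbb E(r_mS^T)$. The first two identities give the formula for $\mathbb E|S|^2$.

Let $S_{(j)}$ be the $j$th coordinate of $S$, and let $u$ be a unit vector. By Cauchy–Schwarz,

$$\{u^TH\,\mathbb E(rS_{(j)})\}^2\le(u^TH\Sigma H^Tu)\,\mathbb ES_{(j)}^2.$$

Maximizing over $u$ and summing over $j$ proves (7). ∎

### B.2 Proof of Theorem 2

*Upper bound.* A solution of (2) is unique by strict monotonicity of the exponential, so the law of $(X,Y)$ determines $F^*$. By conditional independence, it also determines $\Sigma_{mm'}$ for $m\ne m'$. Let $\Sigma^+$ have these off-diagonal entries and diagonal entries $\kappa$. Then $\Sigma^+\succeq\Sigma$ and ${\rm tr}\,\Sigma^+=\kappa M$.

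For $\tau>0$, take $T=HF^*$ with $H=(I+\Sigma^+/\tau)^{-1}$. Neither $H$ nor $D$ depends on $\Theta$. Assumption 1 and (7) give

$$\mathbb E\|T-\Theta\|_F^2=\|HD\|_F^2+\mathbb E\|(I-H)\Theta\|_F^2\le\iota\|H\Sigma^+H\|_{\rm op}+\sigma^2\,{\rm tr}\{(I-H)^2\}.$$

Since $(\lambda+\tau)^2\ge4\lambda\tau$, the right side is at most $\iota\tau/4+\sigma^2\kappa M/(4\tau)$. Choosing $\tau=\sigma\sqrt{\kappa M/\iota}$ proves the bound.

*Lower bound.* Put $v=\kappa\iota$, $k=\lceil\sqrt{vM}/\sigma\rceil$ and $q=\lfloor M/k\rfloor$. Form $k$ blocks of $q$ responses, and let $l(m)$ be the block of response $m$. Set $h_m=0$ for any responses left over.

Let $X\sim N(0,I_p)$. Let $e^{U_1},\dots,e^{U_k}$ be independent gamma variables with mean 1 and variance $\kappa$, independent of $X$. For $\gamma\in\mathbb R^k$, take Poisson responses with

$$Z_l=\gamma_lX_1+U_l,\qquad h_m=Z_{l(m)},\qquad\Theta_m=(\theta_m,0,\dots,0),\quad\theta_m\sim N(0,\sigma^2).$$

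Within the blocks, $r_m=e^{U_{l(m)}}-1$ has variance $\kappa$. The density of $U_l$ is proportional to $\exp\{(u-e^u)/\kappa\}$. The only nonzero coordinate of $S$ is therefore $\sum_l\gamma_l(e^{U_l}-1)/\kappa$, and $\mathbb E|S|^2=|\gamma|^2/\kappa$. The model belongs to the class whenever $|\gamma|^2\le v$.

Apart from the irrelevant leftover responses, the law of $(X,Y)$ depends on $(\theta,\gamma)$ only through the numbers $\theta_m+\gamma_{l(m)}$. Estimating $\theta_m$ from them is equivalent to estimating $\gamma_{l(m)}$. By convexity of the loss and sufficiency of the block means, $M\mathcal R_M$ is at least $q$ times the minimax risk for estimating $\gamma$ from $N(\gamma,\sigma^2I_k/q)$ over $|\gamma|^2\le v$.

Since $\sigma^2/q\ge v/k$, Lemma 7 bounds this risk below by $v/2-o(1)$. Finally, $qv/2\sim\sigma\sqrt{vM}/2$. ∎

### B.3 Proof of Theorem 3

Let $\hat E$, $\bar E$ and $E_0$ be the $M\times n$ matrices with entries $n^{-1/2}\hat\epsilon_m^{(i)}$, $n^{-1/2}\bar\epsilon_m^{(i)}$ and $n^{-1/2}r_m^{(i)}$. Put

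$$N=\hat E-E_0,\qquad\Lambda=K_{\rm eff}+M/n+\log M.$$

By symmetry, it suffices to show that $\mathbb E\|\hat\Theta_{\mathcal B}-\Theta_{\mathcal B}\|_F^2\le C\Lambda$. This squared error is always at most $CM$, so we may discard events of probability $O(1/n+1/M)$. The bound on $K_{\rm eff}$ follows from ${\rm tr}\,\Sigma\le CM$.

*Step 1: the selected rank.* Given $(\mathcal D,\Theta)$, the entries of $\sqrt n(\bar E-E_0)$ are independent and centered, with bounded fourth moments. Lemmas 2 and 4 give

$$\mathbb E\|N\|_{\rm op}^2\le C(1+M/n).$$

Write $k=K_{\rm eff}$, and let $P$ project onto the leading $k$ eigenvectors of $\Sigma$. The definition of $\hat K$ and Weyl's inequality give

$$\hat K\le2k+\hat\lambda_{2k}\le2k+2\lambda_{2k}(E_0E_0^T)+2\|N\|_{\rm op}^2.$$

Also,

$$k\lambda_{2k}(E_0E_0^T)\le\sum_{j>k}\lambda_j(E_0E_0^T)\le{\rm tr}\{(I-P)E_0E_0^T\}.$$

The last expression has mean $\sum_{j>k}\lambda_j(\Sigma)\le k^2$. Hence $\mathbb E\tau\le C\Lambda$.

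*Step 2: decomposition.* Let $s\in\mathbb R^{n\times p}$ have rows $n^{-1/2}S^{(i)T}$. By Chebyshev's inequality, $\|s\|_F^2\le C$ outside an event of probability $C/n$, which we discard. Write $\hat F=\Theta+\hat Es+\xi$, where

$$\xi=(\hat F-F^*)+(D-\bar Es)+(\bar E-\hat E)s.$$

Given $\Theta$, row $m$ of $\bar Es$ is an i.i.d. average with variance at most $C/n$. By Theorem 1, its mean is $D_m$. Together with Lemma 2, this bounds the expectation of $\|\xi\|_F^2$ on the retained event by $CM/n$.

With $H=(I+LL^T/\tau)^{-1}$ and $\Pi=I_n-\hat V\hat V^T$,

$$\hat\Theta_{\mathcal B}-\Theta_{\mathcal B}=H\xi_{\mathcal B}+HL\hat V^Ts+H\hat E_{\mathcal B}\Pi s-(I-H)\Theta_{\mathcal B}.\tag{9}$$

Since $\|H\|_{\rm op}\le1$ and $\|HL\|_{\rm op}^2\le\tau/4$, the first two terms contribute at most $C\Lambda$.

*Step 3: the omitted directions.* The rows of $E_0$ have bounded norm and span a space of dimension at most $M$. Apply Lemma 5 on that space to the random split, conditionally on $\mathcal D$. With probability at least $1-1/M$,

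$$E_0^TE_0\preceq4E_{0,\mathcal A}^TE_{0,\mathcal A}+C(\log M)I.$$

Moreover, $\|\hat E_{\mathcal A}\Pi\|_{\rm op}^2=\hat\lambda_{\hat K+1}<\hat K+1$. Using $\hat E=E_0+N$ on both halves gives

$$\|\hat E_{\mathcal B}\Pi\|_{\rm op}^2\le C(\tau+\|N\|_{\rm op}^2).$$

The third term of (9) therefore contributes at most $C\Lambda$.

*Step 4: the loss of signal.* Condition on $\mathcal D$, the split, and the coefficients and responses in $\mathcal A$. Denote this conditional expectation by $\mathbb E'$. The quantities $\hat V$ and $\tau$ are now fixed, and the pairs $(\Theta_m,L_m)$, $m\in\mathcal B$, are independent. Let $\Omega=\mathbb E'L^TL$.

We have $|L_m|^2\le CQ_m$, where $Q_m=n^{-1}\sum_i\{1+(Y_m^{(i)})^2\}$. Given $(\mathcal D,\Theta)$, the variable $Q_m$ has mean at most a constant $C'$ and variance at most $C/n$. Hence $\mathbb E'[Q_m1\{Q_m>2C'\}]\le C/n$.

Apply Lemma 5 to the matrices $L_mL_m^T1\{Q_m\le2C'\}$, whose dimension is $\hat K\le M$. With probability at least $1-1/M$,

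$$\Omega\preceq2L^TL+C(\log M+M/n)I,$$

and therefore $\Omega+\tau I\preceq C(L^TL+\tau I)$. Also,

$$(I-H)^2\preceq I-H=L(L^TL+\tau I)^{-1}L^T.$$

On this event it follows that

$$\|(I-H)\Theta_{\mathcal B}\|_F^2\le C\Big\|\sum_{m\in\mathcal B}(\Omega+\tau I)^{-1/2}L_m\Theta_m\Big\|_F^2.$$

By independence, the conditional mean of the last squared norm is at most

$$C_0^2\,{\rm tr}\{\Omega(\Omega+\tau I)^{-1}\}+\frac1\tau\Big(\sum_{m=1}^M\|\mathbb E(\hat e_m\Theta_m\mid\mathcal D)\|_F\Big)^2.$$

The trace is at most $\hat K$. Since $\mathbb E(\rho_m\Theta_m\mid\mathcal D)=0$, each norm in the sum is at most $C_0\mathbb E(\omega_m\mid\mathcal D)$. By Lemma 2 and $\tau\ge M/n$, the second term has mean at most $C(n/M)(M/n)^2=CM/n$. The last term of (9) thus contributes at most $C\Lambda$. ∎

### B.4 Proof of Theorem 4

We first construct (5). It is a smoothed form of the logarithmic residue formula.

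**Lemma 3.** *Under Assumptions 2 and 3, there are a bounded set $\mathcal T$ and a smooth, compactly supported function $\varphi$, depending only on $p,C_0,c_0,R$, such that $\Phi(\Psi_m)=D_m$ for all $m$.*

*Proof.* Drop $m$. Since $\mathbb E(W\mid Z)=0$, we have $\Psi(D)=0$ and

$$\Psi'(D)=\mathbb E\{e^{h(Z)-a^*}WW^T\}\succeq c_1I$$

for some $c_1>0$. For real $t$ with $|t|\le R$, put $u=t-D$. After decreasing $c_1$,

$$u\Psi(t)=\mathbb E\big[e^{h(Z)-a^*+u\mathbb E(X\mid Z)}(e^{uW}-1)\,uW\big]\ge c_1|u|^2.$$

Hence $|\Psi(t)|\ge c_1|t-D|$ for these $t$.

On the complex ball $|t|\le R+1$, the first two derivatives of $\Psi$ are bounded by a constant $C_*$. Choose $\eta\in(0,1)$ so that $\|\Psi'(t)-\Psi'(D)\|_{\rm op}\le c_1/2$ whenever $|t-D|\le\eta$. Then $\Psi$ is injective on that ball. By the contraction principle, for each $\eta'\le\eta$, the image of $\{|t-D|\le\eta'\}$ contains the ball $\{|y|<\delta\}$, where $\delta=c_1\eta'/2$.

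Set $\mathcal T=\{t:|{\rm Re}\,t|\le R,\ |{\rm Im}\,t|\le\eta'\}$, which contains $\{|t-D|\le\eta'\}$. If $t\in\mathcal T$ and $|t-D|>\eta$, then

$$|\Psi(t)|\ge c_1(\eta-\eta')-C_*\eta'\ge\delta,$$

provided that $\eta'$ is small enough. Thus $\Psi$ maps $\{t\in\mathcal T:|\Psi(t)|<\delta\}$ biholomorphically onto $\{|y|<\delta\}$.

Let $\chi$ be a smooth radial probability density on $\mathbb C^p$ with compact support in this ball. Choose a smooth, compactly supported $\varphi(y,J)$ that equals $\chi(y)|\det J|^2$ whenever $\|J\|_{\rm op}\le C_*$. The real Jacobian determinant of $\Psi$ is $|\det\Psi'|^2$. A change of variables and the mean value property of holomorphic functions give

$$\Phi(\Psi)={\rm Re}\int\Psi^{-1}(y)\chi(y)\,dy=\Psi^{-1}(0)=D.\qquad∎$$

*Proof of Theorem 4.* Let $w_i^*=W^{(i)}$, which is feasible in (6). Put $\hat D_m=\hat F_m-\Theta_m$ and $T(w)=\sum_m\Theta_mf_m(w)^T$. Comparing the objective at $\check w$ and $w^*$ gives

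$$\|\check\Theta-\Theta\|_F^2\le\sum_m|\hat D_m-f_m(w^*)|^2+2\{T(\check w)-T(w^*)\}.\tag{10}$$

Fix $t\in\mathcal T$. Regard the value and the Jacobian of $\hat\Psi_m^w$ at $t$ as a real vector $g_m(w)$ of dimension $2p+2p^2$. It has the form

$$g_m(w)=\frac1n\sum_i(1+\hat\epsilon_m^{(i)})\,b_i(w),$$

where the vectors $b_i(w)$ are bounded, $\mathcal D$-measurable, and the same for all $m$. The bounds below are uniform in $t$.

*The first term of (10).* Replace $\hat\epsilon$ by $\bar\epsilon$ in $g_m(w^*)$. By Lemma 2, this changes it by $O(n^{-1/2})$ in $L^2$. Given $\Theta$, the result is an i.i.d. average with mean $(\Psi_m(t),\Psi_m'(t))$ and variance $O(1/n)$. Since $\varphi$ is Lipschitz, integration over $\mathcal T$ and Lemma 3 give $\mathbb E|f_m(w^*)-D_m|^2\le C/n$. With Lemma 2, the first term of (10) has mean at most $CM/n$.

*The second term of (10).* Let $\theta_m=\Theta_m({\rm Re}\,t)^T$, which is bounded and centered. By (5), it suffices to show that, for either sign,

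$$\mathbb E\sup_w\Big[\pm\sum_m\theta_m\varphi\{g_m(w)\}\Big]\le C(\sqrt M+M/n).\tag{11}$$

The summands are independent given $\mathcal D$. We bound their centered sum and their conditional means separately.

Let $\varepsilon_{ml}$ be independent random signs. Symmetrization and Lemma 6 bound the expected supremum of the centered sum by

$$C\,\mathbb E\sup_w\sum_{m,l}\varepsilon_{ml}\,g_{ml}(w)\le C\sum_l\frac1n\sum_i\mathbb E\Big|\sum_m\varepsilon_{ml}(1+\hat\epsilon_m^{(i)})\Big|\le C\sqrt M.$$

The last step uses $0\le1+\hat\epsilon_m^{(i)}\le CY_m^{(i)}$.

For the conditional means, let $g_m^0(w)$ be $g_m(w)$ with $\hat e_m$ replaced by $\rho_m$. This vector is $\mathcal D$-measurable, so $\mathbb E[\theta_m\varphi\{g_m^0(w)\}\mid\mathcal D]=0$. Given $(\mathcal D,\Theta)$, the mean of $g_m(w)$ is within $C\omega_m$ of $g_m^0(w)$. Its total variance is at most

$$C/n+C\,\mathbb E(|\hat e_m-\bar e_m|^2\mid\mathcal D,\Theta),$$

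because the $\bar\epsilon_m^{(i)}$ are conditionally independent across $i$.

The first two derivatives of $\varphi$ are bounded. Expanding $\varphi$ around the conditional mean of $g_m(w)$ therefore gives

$$\Big|\mathbb E[\varphi\{g_m(w)\}\mid\mathcal D,\Theta]-\varphi\{g_m^0(w)\}\Big|\le C\Big\{\omega_m+\frac1n+\mathbb E(|\hat e_m-\bar e_m|^2\mid\mathcal D,\Theta)\Big\}.$$

The right side does not involve $w$, and by Lemma 2 its mean is at most $C/n$. Summing over $m$ proves (11), and hence the theorem. ∎

### B.5 Proof of Theorem 5

Let $\nu$ be the density proportional to $\cos^6(\pi u/2)$ on $[-1,1]$. Its score $\nu'/\nu$ has mean zero and a finite fourth moment. Denote its Fisher information by $J$.

Let $X_1,\dots,X_p$, $U_1,\dots,U_k$ and $\theta_1,\dots,\theta_M$ be independent with density $\nu$. Divide the responses into $k$ blocks of size at most $2M/k$. For $\gamma\in[-1,1]^k$, take Poisson responses with

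$$Z_l=U_l+\frac{\gamma_lX_1}{\sqrt k},\qquad h_m=\frac{k}{\sqrt M}Z_{l(m)},\qquad\Theta_m=(\theta_m,0,\dots,0).$$

Assumptions 1 and 2 hold. The conditional density of $X$ is continuously differentiable. Coordinate $j$ of $S_0$ is $(\nu'/\nu)(X_j)$, with the extra term $-k^{-1/2}\sum_l\gamma_l(\nu'/\nu)(U_l)$ when $j=1$. Hence $\mathbb E|S_0|^4\le C$. Integration by parts gives $\mathbb E(WS_0^T)=-I$, so Cauchy–Schwarz yields Assumption 3. All responses in a block have the same $r_m$, so ${\rm rank}\,\Sigma\le k$ and $K_{\rm eff}\le k$.

The law of the data depends on $(\theta,\gamma)$ only through the numbers $\theta_m+\sqrt{k/M}\,\gamma_{l(m)}$. Reveal these numbers, and give the $\gamma_l$ independent priors $\nu$. Estimating $\theta_m$ is then equivalent to estimating the location $\sqrt{k/M}\,\gamma_{l(m)}$. The observations in its block carry information at most $2JM/k$, and its prior has information $JM/k$. Lemma 8 gives a risk of at least $k/(3JM)$ for every $m$.

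Now take $h_m=0$ instead. Each $\theta_m$ is the slope of a Poisson regression with information at most $Cn$ and prior $\nu$. Lemma 8 gives a risk of at least $1/(Cn+J)$. The larger of the two bounds proves the theorem. ∎

### B.6 Proof of Theorem 6

As $\beta\to0$,

$$\psi_\beta(t):=\mu^{-1}\Big\{\frac{\mu(t+\beta)+\mu(t-\beta)}2\Big\}=t+\frac{\beta^2\mu''(t)}{2\mu'(t)}+o(\beta^2).$$

Since $\mu''/\mu'$ is not constant, there are $a$, $\theta_1>0$ and $\beta>0$ such that $\theta_0=\psi_\beta(a+\theta_1)-\psi_\beta(a)$ is positive and differs from $\theta_1$.

Let $X$ be uniform on $\{0,1\}^p$. Let $Z_1,\dots,Z_M$ be independent random signs, independent of $X$. Each response takes two fixed values that bracket all the means below, so its mean determines its law. When $0<\mu<1$, use the values 0 and 1.

Each response has one of two types:

- Type 1 has $h_m=a+\beta Z_m$ and $\Theta_m=(\pm\theta_1,0,\dots,0)$.
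- Type 0 has $h_m=\psi_\beta(a)$ and $\Theta_m=(\pm\theta_0,0,\dots,0)$.

The signs of the coefficients are independent and uniform. Every assignment of types satisfies Assumptions 1–3.

Given $X$ and $\Theta$, the responses are independent. When the sign of $\Theta_m$ is positive, the two types give the same law of $Y_m$ given $X$. Assign the types by independent fair coins and reveal the signs. For a positive sign, the two types remain equally likely given all the data. The Bayes risk for each response is therefore at least $(\theta_1-\theta_0)^2/8$. ∎

## C Other Useful Inequalities

**Lemma 4.** *If an $M\times n$ matrix $A$ has independent centered entries with fourth moments at most one, then $\mathbb E\|A\|_{\rm op}^2\le C(M+n)$.*

*Proof.* Latała (2005) gives $\mathbb E\|A\|_{\rm op}\le C(\sqrt M+\sqrt n)$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) gives

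$$\mathbb E\|A\|_{\rm op}^2\le C\big\{(\mathbb E\|A\|_{\rm op})^2+\mathbb E\max_{m,i}A_{mi}^2\big\}.$$

The last expectation is at most $\sqrt{Mn}$. ∎

**Lemma 5.** *Let $A_m$ be independent $d\times d$ matrices with $0\preceq A_m\preceq bI$. With probability at least $1-de^{-t}$,*

$$\sum_m\mathbb EA_m\preceq2\sum_mA_m+2btI.$$

*Proof.* For independent symmetric matrices $B_m$, Tropp (2012, Lemma 3.4) gives

$$\mathbb E\,{\rm tr}\exp\Big(\sum_mB_m\Big)\le{\rm tr}\exp\Big(\sum_m\log\mathbb Ee^{B_m}\Big).$$

Apply this to the matrices $-A_m/b$ and the deterministic matrix $\sum_m\mathbb EA_m/(2b)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb Ee^{-A_m/b}\preceq-\mathbb EA_m/(2b)$. The right side is thus at most $d$. Markov's inequality completes the proof. ∎

**Lemma 6** (Maurer, 2016). *Let $g_m$ be continuous maps from a compact set into $\mathbb R^q$, and let $\phi_m:\mathbb R^q\to\mathbb R$ be $b$-Lipschitz. For independent random signs,*

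$$\mathbb E\sup_w\sum_m\varepsilon_m\phi_m\{g_m(w)\}\le\sqrt2\,b\,\mathbb E\sup_w\sum_{m,l}\varepsilon_{ml}\,g_{ml}(w).$$

**Lemma 7** (Pinsker, 1980; Wasserman, 2006, Chapter 7). *Fix $v,s^2>0$. The minimax squared-error risk for estimating $\gamma$ from $N(\gamma,s^2I_k/k)$ over $|\gamma|^2\le v$ tends to $vs^2/(v+s^2)$ as $k\to\infty$.*

**Lemma 8** (van Trees inequality; Gill and Levit, 1995). *Let a scalar parameter $\theta$ have an absolutely continuous prior density on a compact interval that vanishes at the endpoints and has Fisher information $J$. Suppose that the likelihood is absolutely continuous in $\theta$, with a mean-zero score and information at most $I$. Then every estimator has Bayes mean squared error at least $1/(I+J)$.*
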